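# With Three or More Classes, Every Smooth Strictly Proper Scoring Rule Is the Sum of Two Extremal Ones

Claude

*Autonomous unpublished manuscript*

We extend the structure theorem for proper scoring rules from binary responses to any finite number of classes. For two classes, a differentiable strictly proper loss is a mixture of a continuum of extremal losses, the cost-weighted misclassification losses. For three or more classes the extremal losses are dense, and this has been taken to rule out any simple representation.

We show that two terms suffice. With three or more classes, a continuously differentiable loss is strictly proper if and only if it is the sum of two extremal, everywhere differentiable, strictly proper losses. Each term can be made to agree with half the given loss outside a set of arbitrarily small measure.

The decomposition exists whenever the weight function is locally Riemann integrable, and it can fail when the weight function is only bounded. The two terms can never be continuously differentiable. The same construction writes the Euclidean ball in dimension three or higher as a Minkowski sum of two indecomposable convex bodies.

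**Keywords:** Proper scoring rules, multiclass probability estimation, weight functions, Choquet representation, extremal convex functions.

## 1 Introduction

We consider a response $y$ that falls in one of $d+1$ classes, and losses $L(y|q)$ that judge an estimate $q$ of the class probabilities $p$. A loss is a "$p$-loss", or strictly proper scoring rule, if $q=p$ is the only minimizer of its expectation.

For $d=1$, the structure theorem of Buja, Stuetzle and Shen (2005, Sections 2.6 and 2.8; "BSS" below) describes differentiable $p$-losses through a weight function $\omega$. It has a differential and an integral form:

$$\frac{d}{dq}L(y|q)=\omega(q)(q-y),\qquad L(y|q)=\int_0^1L_c(y|q)\,\omega(c)\,dc. \tag{1}$$

Here $L_c$ is misclassification loss with cost $c$, and additive constants are ignored. The result originates with Shuford, Albert and Massengill (1966). Schervish (1989) removed the smoothness assumptions; see also Pruss (2026). The binary case is therefore settled.

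The differential form carries over to $d\ge2$ (Savage 1971; Gneiting and Raftery 2007). The difficulty lies in the integral form, whose building blocks $L_c$ have two properties:

- They are **extremal**: they cannot be split further into proper losses.
- They are **misclassification losses**: they come from a finite table of costs.

For $d\ge2$, Johansen (1974) and Bronshtein (1978) proved that extremal convex functions are dense among all convex functions. Williamson, Vernet and Reid (2016) concluded that the simple representation (1) has no multiclass extension. Ehm et al. (2016) and Kleinberg et al. (2023) discuss related obstructions. In the parallel theory of convex bodies it is known further that a generic body, in the sense of Baire category, is smooth, strictly convex and indecomposable (Schneider 2014, Section 3.2). Choquet's theorem supplies an abstract mixing measure.

None of these results says how many extremal losses are needed to build a *given* loss, such as log-loss, or how regular they can be. Density does not decide the matter: we will meet differentiable $p$-losses from which no extremal loss can be split off at all.

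Our main result answers both questions for all continuously differentiable $p$-losses, and for many others. The number is exactly two. The two terms can be everywhere differentiable $p$-losses, but they cannot be continuously differentiable on any open set. To our knowledge, no finite extremal decomposition was known even for squared error loss, and no differentiable extremal $p$-loss was known.

We also find that the two properties of the $L_c$ separate when $d\ge 2$. Mixtures of misclassification losses still represent, away from the boundary, every loss with a continuous positive definite weight. They do not represent every differentiable $p$-loss, even locally.

## 2 Proper Scoring Rules for Several Classes

### 2.1 Definition of $p$-losses and extremal losses

Label the classes $y=0,\dots,d$. Probabilities range over the open simplex
$$\Omega=\{q\in\mathbb R^d:\ q_1,\dots,q_d>0,\ \ q_0:=1-q_1-\dots-q_d>0\}.$$
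Its vertices are $e_0=0$ and the unit vectors $e_1,\dots,e_d$. A loss is a real-valued function $L(y|q)$, and its expectation is $L(p|q)=\sum_yp_yL(y|q)$.

**Definition:** A loss is *proper* if $L(p|p)\le L(p|q)$ for all $p,q\in\Omega$. It is a *$p$-loss* if the inequality is strict for $q\ne p$, and *trivial* if it does not depend on $q$.

**Definition:** A nontrivial proper loss $L$ is *extremal* if, whenever $L$ is written as a sum of two proper losses, each of them is a multiple of $L$ plus a trivial loss. It is *extremal on* an open convex set $O\subset\Omega$ if the same holds with $p,q$ restricted to $O$ throughout.

Open sets are always assumed nonempty.

### 2.2 $p$-losses, convex functions and weight functions $\omega()$

We use Savage's (1971) representation, in the form given by Gneiting and Raftery (2007). A loss is proper if and only if

$$L(y|q)=-f(q)-\nabla f(q)\cdot(e_y-q), \tag{2}$$

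where $f(p)=-L(p|p)$ is convex and $\nabla f(q)$ is a choice of subgradient. Then $L$ is a $p$-loss iff $f$ is strictly convex, and trivial iff $f$ is affine.

The $i$-th component of $\nabla f(q)$ is $L(0|q)-L(i|q)$. Hence $L$ is continuous, locally Lipschitz or differentiable exactly when $\nabla f$ is. For a locally Lipschitz loss, the *weight function* is the Hessian $\omega=\nabla^2f$, defined almost everywhere. Differentiating (2) gives the multiclass version of the first equation in (1):
$$\nabla_qL(y|q)=\omega(q)(q-e_y).$$

**Definition:** A proper loss has a *Riemann integrable weight* if it is locally Lipschitz and $\omega$ has a version that is locally bounded and continuous at almost every point.

Every continuously differentiable proper loss qualifies. We do not require $\omega$ to be positive definite, because $p$-losses need not have this property. For $d=1$, the weight $(q-1/2)^2$ is an example.

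Call $h$ a *summand* of $g$ on $O$ if $h$ and $g-h$ are convex on $O$. Subdifferentials add, so a summand of a $C^1$ function is $C^1$. By (2), a continuous proper loss is therefore extremal on $O$ iff $f$ is not affine on $O$ and every summand of $f$ on $O$ has the form $\lambda f+\text{affine}$.

If $\nabla g$ is locally Lipschitz, then so is the gradient of any summand $h$, and
$$0\le\nabla^2h\le\nabla^2g\quad\text{a.e.} \tag{3}$$
The reason is that $\nabla^2h$ and $\nabla^2(g-h)$ are positive semidefinite matrix measures whose sum is a locally bounded function.

### 2.3 Three standard $p$-losses

The following $p$-losses are smooth on $\Omega$, so the theorem below applies to them:

- Log-loss: $L(y|q)=-\log q_y$.
- Squared error loss: $L(y|q)=\sum_{i=0}^d(1_{[y=i]}-q_i)^2$.
- The pairwise version of the boosting loss of BSS: $L(y|q)=\sum_{i\ne y}(q_i/q_y)^{1/2}$.

## 3 The Structure of $p$-Losses for Three or More Classes

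### 3.1 $p$-losses are averages of two extremal $p$-losses

**Theorem:** *Let $d\ge2$, let $L$ be a $p$-loss with a Riemann integrable weight, and let $\varepsilon>0$. There is a function $\Delta(y|q)$, locally Lipschitz and differentiable at every $q\in\Omega$, such that:*

1. *$L^+=L+\Delta$ and $L^-=L-\Delta$ are $p$-losses, and both are extremal on every open convex subset of $\Omega$.*
2. *$|\Delta|\le\varepsilon$ everywhere, and $\Delta=0$ for all $q$ outside a set of Lebesgue measure at most $\varepsilon$.*

*In particular, a continuously differentiable loss is a $p$-loss if and only if it is the sum of two differentiable extremal $p$-losses.*

The last sentence follows from $L=\frac12L^++\frac12L^-$ and the fact that sums of $p$-losses are $p$-losses. Nothing is assumed at the boundary of $\Omega$, where $L$ may be unbounded.

The proof is in Appendix 1. Its mechanism can be seen for $f(x)=(x_1^2+x_2^2)/2$. A tiny corrugation in $x_1$ produces a convex function $g$ with $\partial_1^2g$ nearly zero along many vertical lines. By (3), every summand $h$ of $g$ has $\partial_1\partial_2h$ nearly zero along those lines, so $\partial_1h$ is nearly independent of $x_2$. Infinitely many corrugations, in $d+1$ directions, leave no summands other than multiples.

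The method of adding ever finer corrugations is borrowed from convex integration (Nash 1954; Gromov 1986). To keep the limit differentiable at every point we adapt a device of Katznelson and Stromberg (1974).

### 3.2 Interpretation of the theorem

The theorem contrasts with the binary case in three ways:

- **Choquet representation:** The mixing measure in (1) has no atoms. For $d\ge2$ it can be taken to consist of two.
- **Uniqueness:** In (1) the loss determines the mixing measure. For $d\ge2$, letting $\varepsilon\to0$ gives infinitely many different two-term representations, since $L^+\to L$ and $L$ itself is not extremal (Section 3.3).
- **Regularity:** Binary extremal losses are step functions, and they elicit only a class label. For $d\ge2$ an extremal loss can be differentiable, elicit all of $p$, and equal log-loss on 99% of the simplex.

### 3.3 Counterexamples to stronger statements

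We first make an observation:

(∗) *A convex $C^1$ function of the form $h(q)=\sum_{i=1}^d b_i(q_i)$ does not define an extremal loss.*

If $h$ is affine, the loss is trivial. Otherwise some $b_i'$ is nonconstant, say $b_1'$. Choose $v$ strictly between its infimum and supremum, and let $b'=\max(b_1'-v,0)$. Then $b(q_1)$ is a summand of $h$. The function $b'$ is nonconstant, yet it is constant on an interval where the continuous function $b_1'$ is not. Hence $b'$ is not of the form $\lambda b_1'+\text{const}$.

**Two classes.** By (∗), a continuous proper loss with $d=1$ has no extremal summand.

**Proper losses that are not $p$-losses.** Let $f(q)=q_1^2$. By (3), each summand is a function of $q_1$ plus an affine function. By (∗), none is extremal.

**One term, or smoother terms.** Suppose a $p$-loss has a Riemann integrable weight on an open convex set $O$. The map $\nabla f$ is continuous and injective, so its image is open. By the area formula, $\det\omega>0$ on a subset of $O$ of positive measure. This subset contains a continuity point of $\omega$, so $\omega\ge\kappa I$ on some ball, with $\kappa>0$. For a small smooth bump $\psi$ supported in that ball, $f/2+\psi$ is a summand of $f$ that is not of the form $\lambda f+\text{affine}$.

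Thus the loss $L$ of the theorem is never extremal. Also, no extremal $p$-loss is continuously differentiable on any open set, because the same bump would split it on all of $\Omega$.

**Bounded weights that are not Riemann integrable.** There is a strictly increasing differentiable function $u$ on $[0,1]$ whose derivative is bounded and vanishes on a dense set (Pompeiu 1907). Put
$$f(q)=\sum_{i=1}^d\int_0^{q_i}u(t)\,dt .$$
This defines an everywhere differentiable $p$-loss with bounded weight $\omega=\mathrm{diag}(u'(q_i))$. We claim that it has no extremal summand, so it is neither a finite nor a countable sum of extremal losses.

Being a derivative, $u'$ has a dense set of continuity points, and it vanishes at each of them. Let $t$ be such a point and let $h$ be a summand of $f$. By (3), $|\partial_i\partial_1h|\le C\,u'(q_1)^{1/2}$ a.e. On thin slabs around $\{q_1=t\}$, the Lipschitz constant of $\partial_1h$ in $(q_2,\dots,q_d)$ is therefore arbitrarily small. So $\partial_1h$ is constant on the slice $\{q_1=t\}$. By density and continuity, $\partial_1h$ depends only on $q_1$. The same holds for the other coordinates, and (∗) applies.

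We do not know whether the theorem extends to all weights that are bounded and uniformly positive definite but only measurable.

### 3.4 Which $p$-losses are mixtures of misclassification losses?

A *misclassification loss* has the form $L(y|q)=C(y,a(q))$, where $a$ ranges over finitely many actions and $a(q)$ minimizes the expected cost under $q$. Its function $f$ is a maximum of finitely many affine functions, and every such maximum arises in this way. A *mixture* is a trivial loss plus an absolutely convergent integral $\int L_z\,d\pi(z)$, where $\pi$ is a $\sigma$-finite positive measure. The number of actions may depend on $z$.

**Proposition:** *Let $O$ be open and convex with compact closure in $\Omega$.*

1. *A continuously differentiable proper loss with positive definite weight is a mixture of misclassification losses on $O$.*
2. *The $p$-losses $L^\pm$ of the theorem are not mixtures of misclassification losses on $O$.*

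Proof of 1: Let $O_k$ be the closed neighborhood of $O$ of radius $r(1+2^{-k})$, with $r$ so small that $O_0\subset\Omega$. Start from $f_0=f$. Suppose $f_k$ is $C^2$ with $\nabla^2f_k>0$ on $O_k$.

Choose first a narrow mollifier $\zeta_k$. Then choose a maximum $g_k$ of finitely many tangent planes of $f_k$ at points of $O_k$, uniformly close to $f_k$ on $O_k$. Since $\nabla^2((g_k-f_k)*\zeta_k)=(g_k-f_k)*\nabla^2\zeta_k$, we can arrange that
$$\tfrac12\nabla^2f_k\le\nabla^2(g_k*\zeta_k)\le\tfrac32\nabla^2f_k\quad\text{on }O_{k+1}.$$
Let $f_{k+1}$ be $f_k-\frac12g_k*\zeta_k$ minus its tangent plane at a fixed point of $O$. Then $\frac14\nabla^2f_k\le\nabla^2f_{k+1}\le\frac34\nabla^2f_k$ on $O_{k+1}$.

It follows that $f_k$, $\nabla f_k$ and the coefficients of the planes in $g_k$ all decay geometrically. Hence, with convergence in $C^1(O)$,
$$f=\text{affine}+\tfrac12\sum_k\int g_k(\cdot-z)\,\zeta_k(z)\,dz .$$
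For each $q$, the function $g_k(\cdot-z)$ is differentiable at $q$ for almost all $z$. Substituting in (2) gives the mixture.

Proof of 2: Suppose $L^+$ is such a mixture. Let $B^+(p|q)=L^+(p|q)-L^+(p|p)$ be its Bregman distance, and let $B_z$ be that of $L_z$. For every measurable set $E$, extremality gives
$$\int_EB_z(p|q)\,d\pi(z)=\lambda(E)\,B^+(p|q).$$
So, for almost all $z$, the ratio $B_z(p|q)/B^+(p|q)$ has a single value $\lambda_z$ on all rational pairs $p\ne q$ in $O$, and $\int\lambda_z\,d\pi=1$. But $L_z$ assigns the same action to some two distinct rational points, which forces $\lambda_z=0$. This is a contradiction. The argument for $L^-$ is identical. ∎

### 3.5 A note on convex bodies

A convex body $K$ is *indecomposable* if each of its Minkowski summands is a translate of $\lambda K$ for some $\lambda\ge0$. The construction also yields the following result, proved in Appendix 2.

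**Proposition:** *Let $K\subset\mathbb R^n$, $n\ge3$, be a convex body with a unique supporting hyperplane at each boundary point, and with a support function that is $C^2$ away from the origin. Then $K$ is the Minkowski sum of two indecomposable convex bodies. In particular, the Euclidean ball is such a sum.*

## Appendix 1: Proof of the Decomposition of $p$-Losses

In A1.1–A1.3, $\Omega$ may be any open convex subset of $\mathbb R^d$ with $d\ge2$. The function $f$ is strictly convex with locally Lipschitz gradient. We fix a symmetric version of $\omega=\nabla^2f$ that is locally bounded and continuous at almost every point. Inequalities between Hessians are meant almost everywhere, and $|\cdot|$ is the Euclidean or operator norm.

Write $\operatorname{adj}A$ for the adjugate, so that $A\operatorname{adj}A=(\det A)I$. We use two standard facts about functions $g$ with locally Lipschitz gradient (Dacorogna 2008, Chapter 8):

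- **Piola's identity.** For each fixed $\nu\in\mathbb R^d$, the field $\operatorname{adj}(\nabla^2g)\nu$ has zero distributional divergence.
- **Weak continuity of minors.** If $\nabla g_k\to\nabla g$ locally uniformly on a ball and the Hessians are uniformly bounded, then $\operatorname{adj}\nabla^2g_k\to\operatorname{adj}\nabla^2g$ weak-$*$ in $L^\infty$.

### A1.1 A criterion for extremality

**Lemma 1:** *Let $g$ be strictly convex with locally Lipschitz gradient on an open convex set $O$, and let $h$ be a summand of $g$ on $O$. Write $A=\nabla^2g$ and $B=\nabla^2h$. Let $N$ be a set of $d+1$ vectors, any $d$ of which are linearly independent. Suppose that*
$$\tau^TB\,(\operatorname{adj}A)\,\nu=0\quad\text{a.e. on }O,\ \text{ for all }\nu\in N\text{ and }\tau\perp\nu. \tag{4}$$
*Then $h=\lambda g+\text{affine}$ for a constant $\lambda$.*

Proof: The map $G=\nabla g$ is continuous and injective. By invariance of domain, it is a homeomorphism onto a connected open set $V$. Put $H=\nabla h\circ G^{-1}$.

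For $\zeta\in C_c^\infty(V)$, the function $\zeta\circ G$ is Lipschitz with compact support, and
$$\nabla(\zeta\circ G)\cdot(\operatorname{adj}A)\nu=(\partial_\nu\zeta\circ G)\det A .$$
The area formula, Piola's identity and (4) give, in turn,
$$\int_V(\tau\cdot H)\,\partial_\nu\zeta=\int_O\partial_\tau h\ \nabla(\zeta\circ G)\cdot(\operatorname{adj}A)\nu=-\int_O(\zeta\circ G)\,\tau^TB(\operatorname{adj}A)\nu=0 .$$
Thus $\partial_\nu(\tau\cdot H)=0$ as a distribution whenever $\nu\in N$ and $\tau\perp\nu$.

Rescale $d$ of the vectors in $N$ so that their sum is the remaining one. Use them as a basis for both the argument and the value of $H$. The equations become
$$\partial_jH_i=0,\qquad \partial_iH_i=\partial_jH_j\qquad(i\ne j).$$
Let $\lambda$ denote the common distribution $\partial_iH_i$. Given $j$, choose $i\ne j$, which is possible because $d\ge2$. Then $\partial_j\lambda=\partial_i\partial_jH_i=0$. So $\lambda$ is constant and $H(v)=\lambda v+b$. This says that $\nabla h=\lambda\nabla g+b$. ∎

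### A1.2 Measuring the failure of the criterion

Call an open ball $D$ *good* if its closure lies in $\Omega$ and $\omega\ge\kappa I$ on $D$ for some $\kappa>0$. Almost every point with $\det\omega>0$ is a continuity point at which $\omega$ is positive definite. It therefore lies in arbitrarily small good balls with rational center and radius. Good balls exist, as shown in Section 3.3.

A *test* is a quadruple $\sigma=(D,\varphi,\nu,\tau)$, where $D$ is a good ball, $\varphi\in C_c^\infty(D)$, and $\nu,\tau$ are orthogonal unit vectors. Let $\mathcal S$ be the set of summands of $2f$ on $\Omega$. For $g\in\mathcal S$ define
$$\Phi_\sigma(g)=\sup\left\{\left|\int_D\varphi\ \tau^T\,\nabla^2h\,\operatorname{adj}(\nabla^2g)\,\nu\right|:\ h\text{ a summand of }g\text{ on }D\right\}.$$

**Lemma 2:** *If $g_k,g\in\mathcal S$ and $g_k\to g$ uniformly on $D$, then $\limsup_k\Phi_\sigma(g_k)\le\Phi_\sigma(g)$.*

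Proof: Pass to a subsequence along which $\Phi_\sigma(g_k)$ tends to the upper limit. Choose summands $h_k$ that come within $1/k$ of the supremum, normalized so that $h_k$ and $\nabla h_k$ vanish at the center of $D$. By (3), all Hessians involved are uniformly bounded on $D$. Along a further subsequence, $h_k\to h$ in $C^1(D)$, and $h$ is a summand of $g$ on $D$.

By Piola's identity, the integral for the pair $(g_k,h_k)$ equals
$$-\int_D\partial_\tau h_k\ \nabla\varphi\cdot\operatorname{adj}(\nabla^2g_k)\,\nu .$$
By convexity, $\nabla g_k\to\nabla g$ locally uniformly. Weak continuity of minors shows that the integral converges to the one for $(g,h)$. ∎

### A1.3 One corrugation

The profile $\theta$ below is a periodic version of the one used by Katznelson and Stromberg (1974). Write $\|t\|$ for the distance from $t$ to $\mathbb Z$.

**Lemma 3:** *For $0<\delta<1/2$ there are $1$-periodic functions $\theta\in C(\mathbb R)$ and $P\in C^2(\mathbb R)$ such that:*

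- *$0<\theta\le1=\theta(0)$, and the mean of $\theta$ over any interval with endpoint $t$ is at most $4\theta(t)$.*
- *$|P|$, $|P'|$ and $|P''-\theta|$ are at most $\delta$, and $P(t)=0$ for $\|t\|\ge\delta$.*

Proof: Let $\theta(t)=(1+\beta\|t\|)^{-1/2}$ with $\beta>0$. Consider an interval of length $r$ with endpoint $t$. If $r\le\|t\|/2$, then $\theta\le\sqrt2\,\theta(t)$ on it. If $\|t\|/2<r\le1$, the integral of $\theta$ over it is at most
$$\int_{-r/2}^{r/2}\theta=\frac{2r}{1+(1+\beta r/2)^{1/2}}\le\frac{2r}{(1+\beta\|t\|/4)^{1/2}}\le4r\,\theta(t).$$
A longer interval splits into intervals of length at most $1$, each with an endpoint congruent to $t$ modulo $1$.

On $[-1/2,1/2]$ let $Q''=\theta$ with $Q(0)=Q'(0)=0$. Fix a smooth cutoff $\chi$ supported in $(-\delta,\delta)$ and equal to $1$ near $0$. Let $P$ be the periodic extension of $\chi Q$. As $\beta\to\infty$, the functions $Q$, $Q'$ and $(\chi-1)\theta$ tend to zero uniformly. Hence so do $P$, $P'$ and
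$$P''-\theta=(\chi-1)\theta+2\chi'Q'+\chi''Q .$$
It remains to take $\beta$ large. ∎

Call $g$ *admissible* if $g-f\in C^2(\Omega)$ and $\rho\,\omega\le\nabla^2g\le(2-\rho)\,\omega$ on $\Omega$ for some $\rho>0$. Such a $g$ is strictly convex and lies in $\mathcal S$, and $2f-g$ is admissible too.

**Lemma 4:** *Let $g$ be admissible, let $\sigma=(D,\varphi,\nu,\tau)$ be a test, and let $\eta>0$. There are $\psi\in C_c^2(D)$ and a function $\mu\ge0$ such that:*

1. *$g+\psi$ is admissible and $\Phi_\sigma(g+\psi)<\eta$.*
2. *$|\psi|\le\eta$, $|\nabla\psi|\le\eta$, and the support of $\psi$ has measure at most $\eta$.*
3. *For all $x$ and $x'$,*
$$|\nabla^2\psi(x)+\mu(x)\nu\nu^T|\le\eta,\qquad|\nabla\psi(x')-\nabla\psi(x)|\le(4\mu(x)+\eta)\,|x'-x|. \tag{5}$$

Proof: Put $A=\nabla^2g$. On $D$, both $A$ and $2\omega-A$ are bounded below by a positive multiple of $I$, and $2\omega\le MI$ for some $M$.

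*The amplitude.* On $D$ define
$$c=(\nu^TA^{-1}\nu)^{-1},\qquad X=\varphi\,(\operatorname{adj}A)\,\nu .$$
By Cauchy–Schwarz, $c\,\nu\nu^T\le A$. Since $X$ is a multiple of $A^{-1}\nu$, we also have $X^TAX=c\,(\nu\cdot X)^2$.

The function $c$ agrees a.e. with a nonnegative Riemann integrable function. By smoothing lower step functions, we find $m\in C_c^\infty(D)$ with $0\le m\le(1-\gamma)c$ a.e. for some $\gamma>0$, and with $\int_D(c-m)$ as small as we please. Put $\hat A=A-m\nu\nu^T$. Then
$$\gamma A\le\hat A\le MI,\qquad X^T\hat AX=(c-m)(\nu\cdot X)^2 .$$
As $X$ is bounded, we can choose first $m$ and then $Y\in C_c^\infty(D;\mathbb R^d)$, close to $X$ in $L^1$, so that
$$M\int_D|X-Y|+M^{1/2}\int_D(Y^T\hat AY)^{1/2}<\eta/2. \tag{6}$$

*The corrugation.* For an integer $j\ge3$, take $\theta_j$ and $P_j$ from Lemma 3 with $\delta=1/j$. For an offset $a\in[0,1/j]$, to be chosen below, put
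$$z(x)=j(\nu\cdot x-a),\qquad\psi=-j^{-2}\,m\,P_j(z),\qquad\mu=m\,\theta_j(z).$$
From now on, constants may depend on $g,\sigma,m,Y$, but not on $j$, $a$ or the summand $h$ below. We have
$$\nabla\psi=-j^{-1}mP_j'(z)\,\nu-j^{-2}P_j(z)\nabla m,\qquad\nabla^2\psi=-\mu\,\nu\nu^T+O(1/j).$$
Lemma 3 gives $|P_j'(z')-P_j'(z)|\le(4\theta_j(z)+1/j)|z'-z|$. Hence
$$|\nabla\psi(x')-\nabla\psi(x)|\le\big(4\mu(x)+O(1/j)\big)|x'-x| .$$
The support of $\psi$ lies in $O(j)$ slabs of width $2/j^2$, so it has measure $O(1/j)$. Parts 2 and 3 therefore hold for large $j$.

Let $A_j=\nabla^2(g+\psi)$. Since $0\le\mu\le m$, on $D$ we have
$$\gamma A-O(1/j)I\le A_j\le A+O(1/j)I .$$
Outside $D$ nothing changes, so $g+\psi$ is admissible for large $j$.

*The estimate on slices.* Let $h$ be any summand of $g+\psi$ on $D$, normalized so that $\nabla h$ vanishes at the center. Put $B=\nabla^2h$, so that $0\le B\le A_j\le MI$. For the slices $D_t=D\cap\{\nu\cdot x=t\}$ define
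$$T(t)=-\int_{D_t}\partial_\tau Y\cdot\nabla h,\qquad R(t)=\int_{D_t}(Y^T\hat AY)^{1/2}.$$
Both functions vanish outside a fixed bounded interval. The function $R$ does not depend on $j$, $a$ or $h$. The function $T$ is Lipschitz, with a constant independent of $j$, $a$ and $h$.

Since $\tau$ is tangent to the slices, integration by parts gives $T(t)=\int_{D_t}Y^TB\tau$ for almost all $t$. Moreover,
$$|Y^TB\tau|\le(\tau^TB\tau)^{1/2}(Y^TBY)^{1/2}\le M^{1/2}(Y^TA_jY)^{1/2},$$
and $A_j=\hat A+m\,(1-\theta_j(z))\,\nu\nu^T+O(1/j)$. Consequently, for almost all $t$,
$$|T(t)|\le M^{1/2}R(t)+C\big(1-\theta_j(j(t-a))+1/j\big)^{1/2}. \tag{7}$$
All terms except $R$ are continuous in $t$, so (7) holds at every Lebesgue point of $R$.

*The offset.* Put $t_i=a+i/j$ for $i\in\mathbb Z$. For almost all $a$, every $t_i$ is a Lebesgue point of $R$. The mean of $j^{-1}\sum_iR(t_i)$ over $a\in[0,1/j]$ is $\int R$. We can therefore choose $a$, independently of $h$, so that all $t_i$ are Lebesgue points and $j^{-1}\sum_iR(t_i)\le\int R$.

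At these points $\theta_j(j(t_i-a))=1$. Using the Lipschitz bound on $T$ and then (7), we get
$$\left|\int_DY^TB\tau\right|=\left|\int T\right|\le\frac1j\sum_i|T(t_i)|+O(1/j)\le M^{1/2}\int_D(Y^T\hat AY)^{1/2}+O(j^{-1/2}).$$

Finally, the field $\varphi\,(\operatorname{adj}A_j)\nu$ is uniformly bounded and equals $X$ off the support of $\psi$. Its $L^1$ distance from $Y$ is thus at most $\int_D|X-Y|+O(1/j)$. Together with $|B|\le M$ and (6), this gives
$$\Phi_\sigma(g+\psi)\le\eta/2+O(j^{-1/2}),$$
which is less than $\eta$ for large $j$. ∎

### A1.4 Construction of the two losses

Now let $\Omega$ be the simplex and $f(p)=-L(p|p)$.

*The directions.* For each sign $s=\pm1$, fix a set $N_s$ of $d+1$ unit vectors, any $d$ of them linearly independent, such that
$$s\,(\nu_1^2-\nu_2^2)\ge1/2\qquad\text{for }\nu\in N_s. \tag{8}$$
This is possible because (8) holds on an open subset of the sphere. We will corrugate $L^+$ in the directions $N_{+1}$ and $L^-$ in the directions $N_{-1}$. Keeping the two sets apart is what makes the limit differentiable.

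*The tasks.* A *task* is a pair $(s,\sigma)$, with $\sigma=(D,\varphi,\nu,\tau)$, where:

- $D$ is a good ball with rational center and radius;
- $\varphi$ lies in a fixed countable subset of $C_c^\infty(D)$ that is dense in the uniform norm;
- $\nu\in N_s$, and $\tau$ lies in a fixed orthonormal basis of $\nu^\perp$.

List the tasks in a sequence $(s_k,\sigma_k)_{k\ge1}$ in which each occurs infinitely often.

*The induction.* Put $\Psi_0=0$. At step $k$, suppose that $f\pm\Psi_{k-1}$ are admissible and that $r_1,\dots,r_{k-1}>0$ have been chosen. Apply Lemma 4 to $g=f+s_k\Psi_{k-1}$ and $\sigma_k$, with
$$\eta_k=2^{-k}\min(\varepsilon/3,\,r_1,\dots,r_{k-1}).$$
Call the resulting functions $\psi_k$ and $\mu_k$, and put $\Psi_k=\Psi_{k-1}+s_k\psi_k$. Then $f\pm\Psi_k$ are admissible and $\Phi_{\sigma_k}(f+s_k\Psi_k)<\eta_k$.

Choose $r_k>0$ so that every $\Psi$ with $f\pm\Psi\in\mathcal S$ and $\sup|\Psi-\Psi_k|\le r_k$ has the following two properties:

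- (a) $\Phi_{\sigma_k}(f+s_k\Psi)<\eta_k$.
- (b) Both $f+\Psi$ and $f-\Psi$ satisfy the strict midpoint convexity inequality for all pairs of points at distance at least $1/k$ from each other and from $\partial\Omega$.

Property (a) can be arranged by Lemma 2. Property (b) can be arranged because the pairs form a compact set and $f\pm\Psi_k$ are strictly convex.

*The limit.* The series $\Psi=\sum_ks_k\psi_k$ converges uniformly, together with its gradient. The functions $f\pm\Psi$ are convex and add up to $2f$, so they lie in $\mathcal S$. Also $\sup|\Psi-\Psi_k|\le r_k$ for all $k$.

By (b), both $f+\Psi$ and $f-\Psi$ are strictly convex. By (a), and because $\eta_k\to0$,
$$\Phi_\sigma(f+s\Psi)=0\quad\text{for every task }(s,\sigma). \tag{9}$$

Define
$$\Delta(y|q)=-\Psi(q)-\nabla\Psi(q)\cdot(e_y-q).$$
By (2), $L\pm\Delta$ are the $p$-losses that belong to $f\pm\Psi$. They are locally Lipschitz by (3). Since $|e_y-q|\le\sqrt2$ and $\sum\eta_k\le\varepsilon/3$, we have $|\Delta|\le\varepsilon$. The function $\Delta$ vanishes off the union of the supports of the $\psi_k$, which has measure at most $\varepsilon$. This proves part 2 of the theorem.

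*Extremality.* Let $g=f+s\Psi$, and let $h$ be a summand of $g$ on an open convex set $O$. Write $A=\nabla^2g$ and $B=\nabla^2h$.

By (9), the identity in (4), with $N=N_s$, holds a.e. on every rational good ball contained in $O$. It therefore holds a.e. on $O\cap\{\det\omega>0\}$.

At almost every other point of $O$ we have $0\le B\le A\le2\omega$ with $\omega$ singular. There $A$ is singular and $A\operatorname{adj}A=0$. So the range of $\operatorname{adj}A$ lies in $\ker A\subset\ker B$, and the identity holds again.

Lemma 1 now gives $h=\lambda g+\text{affine}$. This proves part 1.

*Differentiability at every point.* Fix $x\in\Omega$. We have $-\omega\le\nabla^2\Psi_k\le\omega$ a.e., each $\nabla^2\Psi_k$ is continuous, and $\omega$ is bounded near $x$. Hence the matrices $\nabla^2\Psi_k(x)$ are bounded uniformly in $k$.

Consider the linear functional $J(S)=S_{22}-S_{11}$ on matrices. By (5) and (8),
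$$J\big(s_k\nabla^2\psi_k(x)\big)\ge\tfrac12\mu_k(x)-2\eta_k .$$
The partial sums of the left side are $J(\nabla^2\Psi_k(x))$, which are bounded. Therefore $\sum_k\mu_k(x)<\infty$.

For each $k$, the quotient
$$\frac{|\nabla\psi_k(x')-\nabla\psi_k(x)-\nabla^2\psi_k(x)(x'-x)|}{|x'-x|}$$
tends to $0$ as $x'\to x$. By (5) it is at most $5\mu_k(x)+2\eta_k$, which is summable in $k$. By dominated convergence, $\nabla\Psi$ is differentiable at $x$, with derivative $\sum_ks_k\nabla^2\psi_k(x)$. Hence $\Delta$ is differentiable at $x$, and the theorem is proved. ∎

## Appendix 2: Proof of the Decomposition of Convex Bodies

Let $f$ be the support function of $K$. We use the $2n$ hyperplanes $\{x_i=\pm1\}$ as charts. Each is a copy of $\mathbb R^d$ with $d=n-1\ge2$.

On each chart $f$ is $C^2$ and strictly convex. Indeed, otherwise $f(u+v)=f(u)+f(v)$ for two linearly independent vectors $u,v$. A point of $K$ that maximizes the inner product with $u+v$ would then have both $u$ and $v$ as outer normals.

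A positively homogeneous function is convex on the half-space $\{\pm x_i>0\}$ iff it is convex on the corresponding chart. A continuous positively homogeneous function that is convex on all these half-spaces is convex on $\mathbb R^n$.

Call a positively homogeneous $g$ admissible if it is $C^2$ away from $0$, and $g-\rho f$ and $(2-\rho)f-g$ are convex for some $\rho>0$. Apply Lemma 4 in one chart. Extend the resulting $\psi$ homogeneously to the half-space and by zero elsewhere. Because $\psi$ has compact support in the chart, the extension vanishes near every nonzero point outside the half-space. So $g+\psi$ is again admissible.

We may therefore run the induction of A1.4 with the tasks of all charts in one list. Uniform distances are measured on the unit sphere. In (b) we use, in each chart, the pairs of points of norm at most $k$ that are at least $1/k$ apart. The limits $g^\pm=(f\pm\Psi)/2$ are support functions of compact convex sets $K^\pm$ with $K^++K^-=K$. On every chart they are strictly convex and satisfy the extremality conclusion of A1.4. In particular, $K^\pm$ have interior points.

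Let $h$ be the support function of a Minkowski summand of $K^+$. On each half-space, $h=\lambda g^++\ell$ with $\ell$ linear. By strict convexity, $g^+$ is not linear on any open set. Hence $\lambda$ and $\ell$ agree on overlapping half-spaces, and so they agree on all of them. The summand is thus a translate of $\lambda K^+$. The same argument applies to $K^-$. ∎
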